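# A Short Convergence Proof for the Cesàro Value Iteration under Strict Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the convergence theorem of Mair, Schwenkel, Müller and Allgöwer for the Cesàro value iteration. We consider deterministic systems with continuous dynamics, continuous cost and compact constraints. We assume strict dissipativity, with a continuous storage function, with respect to a minimal periodic orbit that can be reached from every state. We rotate the cost twice and bound the remainder by an elementary inequality. This replaces the turnpike analysis behind the known proof and needs no local controllability. The same estimate shows that a class of discounted value functions has the same limit, and that this limit is the undiscounted infinite-horizon optimal cost whenever that cost is well-defined.

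## I. Introduction

If a system is best operated periodically, the undiscounted value iteration may oscillate forever. One remedy is to apply the discount factor $\frac{N-1}{N}$ in the $N$-th iteration, as studied for finite Markov decision processes in [2], [3]. Mair, Schwenkel, Müller and Allgöwer [1] interpreted this scheme through Cesàro means and named it the Cesàro value iteration (CVI). For deterministic systems with compact constraints, they proved its convergence under strict dissipativity with respect to a minimal periodic orbit, local controllability and reachability. They also showed that the discounted costs used in economic model predictive control [4], [5] lead to the same limit, and that the limit is the undiscounted optimal cost if the latter is well-defined.

The proof in [1] compares the value function with its rotated counterpart. The difficult term is a weighted average of the storage function along an optimal trajectory, which is evaluated by [5, Lemma 4]. That lemma combines the weak turnpike property of [4], a result of [6] on trajectories that stay near an orbit, a splitting of the horizon into periods, and Riemann sums. The comparison with the undiscounted cost takes six further lemmas in [1]. The follow-up work [7] quotes the convergence theorem and uses the same averaging argument. We are not aware of another proof.

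We prove all three statements without these tools. The idea is to regard the weighted average of the storage function as a discounted cost in its own right and to rotate it with a second storage function. What remains vanishes on the orbit and is controlled by squaring a sum. The resulting estimate holds for every feasible input, so we never need to know how optimal trajectories behave. The comparison with the undiscounted cost then reduces to the fact that a Cesàro limit lies between the lower and the upper limit. Of the two controllability assumptions in [1], we only use the consequence that the orbit can be reached.

Several ingredients come from earlier work. The first rotation and the comparison with undiscounted rotated costs follow [1], [4]. The second storage function is the analogue of the term that follows the bias in the small-interest-rate expansion of Miller and Veinott [8]. Summation by parts against such a function appears in the vanishing discount theorem of [9, Lemma 3.2], where discounts are exponential and all transitions are allowed. The total variation of the weights is used for average costs in [10]. Lemma 10 is a standard compactness argument for nonnegative costs (cf. [11]). No result of these works is needed in our proofs.

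*Outline:* Section II recalls the CVI and Section III states the convergence theorem, which is proven in Section IV. Section V applies the proof to other discount factors, Section VI contains an example, and Section VII concludes.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers between $a$ and $b$, and $[k]_p$ for $k$ modulo $p$. For a continuous function $h$ on a compact set, $|h|_{\max}$ is the maximum of $|h|$. Statements of [1] are numbered as in its extended version.

## II. Cesàro Value Iteration

We study the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X\subset\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,$$
with stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. For $N\in\mathbb N\cup\{\infty\}$, let $\mathbb U^N(x)$ be the set of input sequences of length $N$ that keep the trajectory starting at $x$ in $\mathbb X$. When $x$ and $u$ are given, $x_k$ denotes the state at time $k$. For a function $h$ of state and input, we abbreviate $h_k:=h(x_k,u(k))$.

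**Assumption 1** (Continuity and compactness). *The set $\mathbb X\times\mathbb U$ is compact, $f$ and $\ell$ are continuous, and $\mathbb U^1(x)\ne\emptyset$ for every $x\in\mathbb X$.*

Under this assumption, the set of feasible pairs $\mathbb Z:=\{(x,u)\in\mathbb X\times\mathbb U\mid f(x,u)\in\mathbb X\}$ is compact. The set $\mathbb U^\infty(x)$ is nonempty and closed in the product space $\mathbb U^{\mathbb N}$, hence compact. Every finite feasible input extends to an infinite one. We therefore let $\inf_u$ range over $\mathbb U^\infty(x)$ throughout.

Let $\ell^\star:=\inf_u\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell_k$ be the optimal average cost. The proofs are valid whichever initial state is used in this definition. Put
$$\bar\ell:=\ell-\ell^\star,\qquad \bar J_N(x,u):=\sum_{k=0}^{N-1}\bar\ell_k .$$
The lower and upper undiscounted optimal costs are
$$\underline V_\infty(x):=\inf_u\liminf_{N\to\infty}\bar J_N(x,u),\qquad \bar V_\infty(x):=\inf_u\limsup_{N\to\infty}\bar J_N(x,u).$$
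We call the undiscounted optimal cost *well-defined* at $x$ if these two numbers agree.

**Definition 2** (Cesàro and discounted value functions). *The Cesàro cost and its value function are*
$$\bar J_N^{\rm ces}(x,u):=\frac1N\sum_{j=1}^{N}\bar J_j(x,u)=\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\bar\ell_k,\qquad \bar V_N^{\rm ces}(x):=\inf_u\bar J_N^{\rm ces}(x,u).$$
*A discount function is a non-increasing, absolutely continuous $\beta:[0,1]\to[0,1]$ with $\beta(0)=1$ and $\beta(1)=0$. Its value function is*
$$\bar V_N^\beta(x):=\inf_u\sum_{k=0}^{N-1}\beta\big(\tfrac kN\big)\bar\ell_k .$$

Splitting off the first step gives the CVI [1, Theorem 8],
$$\bar V_N^{\rm ces}(x)=\min_{u\in\mathbb U^1(x)}\Big[\bar\ell(x,u)+\tfrac{N-1}{N}\bar V^{\rm ces}_{N-1}(f(x,u))\Big],\qquad \bar V_0^{\rm ces}:=0 .$$

## III. Convergence of the Cesàro Value Iteration

In this section, we state the assumptions and the theorem.

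**Definition 3** (Minimal periodic orbit). *A minimal periodic orbit is a set $\Pi=\{(z_i,v_i)\mid i\in\mathbb I_{[0,p-1]}\}\subset\mathbb Z$ with pairwise distinct states $z_i$ such that $f(z_i,v_i)=z_{[i+1]_p}$ for all $i$.*

**Assumption 4** (Strict dissipativity). *There are a minimal periodic orbit $\Pi$ and a continuous function $\lambda:\mathbb X\to\mathbb R$ such that the rotated stage cost*
$$\tilde\ell(x,u):=\bar\ell(x,u)+\lambda(x)-\lambda(f(x,u))$$
*is nonnegative on $\mathbb Z$ and positive on $\mathbb Z\setminus\Pi$.*

Adding a constant to $\lambda$ does not change $\tilde\ell$, so we normalize
$$\sum_{i=0}^{p-1}\lambda(z_i)=0. \tag{1}$$
It is known that $\tilde\ell=0$ on $\Pi$. For completeness, this is proven in Lemma 14 in the Appendix.

**Assumption 5** (Reachability). *Every $x\in\mathbb X$ can be steered to one of the states $z_i$ by a feasible input of finite length.*

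**Remark 6.** The hypotheses of [1] imply ours. In [1, Ass. 13], $\tilde\ell$ is bounded below by a $\mathcal K_\infty$-function of the distance to $\Pi$, which gives Assumption 4. By [1, Ass. 15], every state can be steered into a ball of radius $\kappa$ around some $z_i$. By [1, Ass. 14], it can be steered from there to $z_i$, which gives Assumption 5. The discount functions of [1, Ass. 18] are Lipschitz and hence absolutely continuous.

**Theorem 7** (Convergence of the CVI). *Let Assumptions 1, 4 and 5 hold and let $x\in\mathbb X$.*

*(i) The limit $\bar V_\infty^{\rm ces}(x):=\lim_{N\to\infty}\bar V_N^{\rm ces}(x)$ exists and is finite.*

*(ii) For every discount function $\beta$, we have $\lim_{N\to\infty}\bar V_N^\beta(x)=\bar V_\infty^{\rm ces}(x)$.*

*(iii) We have $\underline V_\infty(x)\le\bar V_\infty^{\rm ces}(x)\le\bar V_\infty(x)$. In particular, $\bar V_\infty^{\rm ces}(x)=\bar V_\infty(x)$ if the undiscounted optimal cost is well-defined at $x$.*

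Part (i) is [1, Theorem 16], and parts (ii) and (iii) contain [1, Theorems 22 and 23].¹ We derive all three parts from one statement about general discounts in the next section.

¹ The well-definedness condition [1, Eq. (4)] is printed with $\ell$ in place of $\bar\ell$. This reading is also covered. Under our assumptions, $\bar J_N\ge-2|\lambda|_{\max}$ for every input, and $\bar J_N$ is bounded for an input that reaches and follows $\Pi$. So $\bar V_\infty(x)$ is finite, whereas $\inf_u\liminf_N\sum_{k<N}\ell_k$ is infinite unless $\ell^\star=0$. The printed condition thus forces $\ell=\bar\ell$.

## IV. Discounted Cost Functionals

In this section, we treat all discounts at once. A single number measures how slowly a discount varies.

**Definition 8** (Discount sequence). *A discount sequence is a non-increasing summable sequence $b=(b_k)_{k\ge0}$ with $b_0=1$. Its weights are $w_k:=b_k-b_{k+1}$, and with $w_{-1}:=0$ its variation is*
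$$\theta(b):=\sum_{k\ge0}|w_k-w_{k-1}| .$$

Telescoping gives
$$0\le w_k\le\theta(b),\qquad \sum_{j\ge k}w_j=b_k,\qquad b_k\ge1-k\,\theta(b). \tag{2}$$
We define
$$\bar J^b(x,u):=\sum_{k\ge0}b_k\bar\ell_k,\qquad \tilde J^b(x,u):=\sum_{k\ge0}b_k\tilde\ell_k,\qquad \bar V^b(x):=\inf_u\bar J^b(x,u).$$
The following lemma is the core of the proof. It says that rotation shifts the cost by $\lambda(x)$, up to a small relative error.

**Lemma 9.** *Let Assumptions 1 and 4 hold. For every $\varepsilon>0$ there is $\theta_\varepsilon>0$ such that*
$$\big|\bar J^b(x,u)+\lambda(x)-\tilde J^b(x,u)\big|\le\varepsilon\big(1+\tilde J^b(x,u)\big) \tag{3}$$
*for all $x\in\mathbb X$, all $u\in\mathbb U^\infty(x)$ and all discount sequences $b$ with $\theta(b)\le\theta_\varepsilon$.*

*Proof:* Since the $z_i$ are distinct, there is a polynomial $\mu$ with $\mu(z_i)=\lambda(z_0)+\dots+\lambda(z_i)$ for $i\in\mathbb I_{[0,p-1]}$. This is the second storage function. The continuous function
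$$r(x,u):=\lambda(f(x,u))+\mu(x)-\mu(f(x,u))$$
vanishes on $\Pi$, where we use (1) for the step from $z_{p-1}$ to $z_0$. Hence the compact subset of $\mathbb Z$ on which $|r|\ge\varepsilon/2$ does not meet $\Pi$, and $\tilde\ell$ has a positive lower bound on it. It follows that there is a constant $c\ge0$ with
$$|r|\le\tfrac\varepsilon2+c\,\tilde\ell\quad\text{on }\mathbb Z. \tag{4}$$

We now sum by parts twice, first using $\bar\ell_k=\tilde\ell_k+\lambda(x_{k+1})-\lambda(x_k)$ and then $\lambda(x_{k+1})=r_k+\mu(x_{k+1})-\mu(x_k)$. All series converge absolutely, and we obtain
$$\bar J^b+\lambda(x)-\tilde J^b=\sum_{k\ge0}w_k\lambda(x_{k+1})=\sum_{k\ge0}w_kr_k+\sum_{k\ge0}(w_{k-1}-w_k)\mu(x_k). \tag{5}$$
Write $\theta=\theta(b)$. The last sum is at most $\theta|\mu|_{\max}$ in absolute value. By (4) and $\sum_kw_k=1$, the sum before it is at most $\frac\varepsilon2+c\sum_kw_k\tilde\ell_k$ in absolute value. Finally, (2) yields
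$$\Big(\sum_{k\ge0}w_k\tilde\ell_k\Big)^2\le2\sum_{k\ge0}w_k\tilde\ell_k\sum_{j\ge k}w_j\tilde\ell_j\le2\theta\,|\tilde\ell|_{\max}\sum_{k\ge0}\tilde\ell_kb_k=2\theta\,|\tilde\ell|_{\max}\,\tilde J^b. \tag{6}$$
Since $(\tilde J^b)^{1/2}\le1+\tilde J^b$, inequality (3) holds as soon as $\theta|\mu|_{\max}+c\,(2\theta|\tilde\ell|_{\max})^{1/2}\le\varepsilon/2$. ∎

Next, we consider the undiscounted rotated costs
$$\tilde J_K(x,u):=\sum_{0\le k<K}\tilde\ell_k,\qquad \tilde V_K(x):=\inf_u\tilde J_K(x,u),\qquad K\in\mathbb N\cup\{\infty\}.$$
Both are non-decreasing in $K$, and $\tilde J_\infty$ may be $+\infty$.

**Lemma 10.** *Let Assumptions 1, 4 and 5 hold. Then $\lim_{K\to\infty}\tilde V_K(x)=\tilde V_\infty(x)<\infty$ for all $x\in\mathbb X$.*

*Proof:* An input that reaches $\Pi$ and then follows it has only finitely many nonzero terms $\tilde\ell_k$. Hence $s:=\lim_K\tilde V_K(x)\le\tilde V_\infty(x)<\infty$. For finite $K$, the function $\tilde J_K(x,\cdot)$ is continuous on the compact set $\mathbb U^\infty(x)$. The sets $\{u\mid\tilde J_K(x,u)\le s\}$ are therefore nonempty, compact and nested. An input in their intersection satisfies $\tilde J_\infty(x,u)\le s$. ∎

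Combining the two lemmas gives the general convergence result.

**Theorem 11** (Slowly varying discounts). *Let Assumptions 1, 4 and 5 hold, and let $b^N$ be discount sequences with $\theta(b^N)\to0$ as $N\to\infty$. Then, for all $x\in\mathbb X$ and $u\in\mathbb U^\infty(x)$,*
$$\lim_{N\to\infty}\bar J^{b^N}(x,u)=\tilde J_\infty(x,u)-\lambda(x),\qquad \lim_{N\to\infty}\bar V^{b^N}(x)=\tilde V_\infty(x)-\lambda(x). \tag{7}$$

*Proof:* Fix $\varepsilon\in(0,1)$ and $K\in\mathbb N$. Since $\tilde\ell\ge0$, every discount sequence satisfies $b_K\tilde J_K\le\tilde J^b\le\tilde J_\infty$. Thus, once $\theta(b^N)\le\theta_\varepsilon$, Lemma 9 gives for all $u$
$$(1-\varepsilon)\,b^N_K\,\tilde J_K(x,u)-\varepsilon\;\le\;\bar J^{b^N}(x,u)+\lambda(x)\;\le\;(1+\varepsilon)\,\tilde J_\infty(x,u)+\varepsilon .$$
Taking infima over $u$ gives the same inequalities with $V$ in place of $J$. In both versions, let first $N\to\infty$, so that $b_K^N\to1$ by (2), then $K\to\infty$, and then $\varepsilon\to0$. This proves (7), where Lemma 10 is used for the second limit. ∎

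*Proof of Theorem 7:* (i) The Cesàro cost corresponds to $b^N_k=\max\{1-\frac kN,0\}$, for which $\theta(b^N)=2/N$. By (7), the limit exists and has the finite value
$$\bar V_\infty^{\rm ces}(x)=\tilde V_\infty(x)-\lambda(x). \tag{8}$$

(ii) Take $b_k^N=\beta(\min\{\frac kN,1\})$. Let $g:=-\beta'$ on $[0,1]$ and $g:=0$ elsewhere. Then $w_k=\int_{k/N}^{(k+1)/N}g(\xi)\,d\xi$ for all $k\ge-1$. Since translation is continuous in $L^1(\mathbb R)$,
$$\theta(b^N)\le\int_{\mathbb R}\big|g(\xi)-g(\xi-\tfrac1N)\big|\,d\xi\to0 .$$
By (7), the limit is again (8).

(iii) The costs $\bar J^{\rm ces}_N(x,u)$ are the arithmetic means of the sequence $\bar J_N(x,u)$. Their limit, given by (7), therefore satisfies
$$\liminf_{N\to\infty}\bar J_N(x,u)\le\tilde J_\infty(x,u)-\lambda(x)\le\limsup_{N\to\infty}\bar J_N(x,u).$$
Take the infimum over $u$ and use (8). ∎

**Remark 12.** Assumption 5 only serves to make $\tilde V_\infty(x)$ finite. It can be replaced by the existence of one input from $x$ with finite rotated cost, even if that input never reaches the orbit.

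## V. Other Discount Factors

The conclusion of [1] asks whether $\frac{N-1}{N}$ can be replaced by other factors tending to one, as in the finite-state theory of [3]. Theorem 11 gives a positive answer for non-decreasing factors that do not approach one too fast, such as $1-N^{-a}$ with $0<a\le1$. This section is not needed for Theorem 7.

**Corollary 13.** *Let Assumptions 1, 4 and 5 hold and let $x\in\mathbb X$.*

*(i) As $\gamma\uparrow1$, we have $\inf_u\sum_{k\ge0}\gamma^k\bar\ell_k\to\bar V_\infty^{\rm ces}(x)$.*

*(ii) Let $\gamma_N\in[0,1)$ be non-decreasing with $\gamma_N\to1$ and $\sum_N(1-\gamma_N)=\infty$. Then the iterates*
$$W_N(x):=\inf_{u\in\mathbb U^1(x)}\big[\bar\ell(x,u)+\gamma_NW_{N-1}(f(x,u))\big],\qquad W_0:=0,$$
*satisfy $W_N(x)\to\bar V_\infty^{\rm ces}(x)$.*

*Proof:* For (i), apply Theorem 11 to $b_k=\gamma^k$, for which $\theta(b)=2(1-\gamma)$.

For (ii), we may assume $\gamma_1=0$, since $W_0=0$. By induction, $W_N=\bar V^{b^N}$ with $b^1=(1,0,0,\dots)$ and $b^N=(1,\gamma_Nb^{N-1})$. The weights satisfy $w^N=(1-\gamma_N,\gamma_Nw^{N-1})$. Monotonicity of $\gamma_N$ gives
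$$d_N:=w_0^N-w_1^N=(1-\gamma_N)-\gamma_N(1-\gamma_{N-1})\le(1-\gamma_N)^2 .$$
Hence $\theta_N:=\theta(b^N)$ obeys
$$\theta_N=\gamma_N\theta_{N-1}+d_N+|d_N|\le\gamma_N\theta_{N-1}+2(1-\gamma_N)^2 .$$
For any $\delta>0$, this implies $\theta_N-\delta\le\gamma_N(\theta_{N-1}-\delta)$ for all large $N$. Since $\sum_N(1-\gamma_N)=\infty$, every tail product of the $\gamma_N$ is zero, and so $\limsup_N\theta_N\le\delta$. Thus $\theta_N\to0$ and Theorem 11 applies. ∎

## VI. Example

We illustrate (8) with the three-state system of [1, Example 2], whose states we call $A$, $B$ and $C$. The transitions $A\to B$, $B\to A$, $C\to A$ and $C\to B$ cost $-2$, $2$, $0.1$ and $0$, respectively. The optimal orbit alternates between $A$ and $B$, and $\ell^\star=0$.

The storage function $\lambda(A)=\lambda(C)=1$, $\lambda(B)=-1$ satisfies (1) and gives the rotated costs $0$, $0$, $0.1$ and $2$. By (8), the CVI converges to $-1$, $1$ and $-0.9$ at $A$, $B$ and $C$, in agreement with [1, Example 6].

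From $C$, the partial sums of the cost alternate between $0.1$ and $-1.9$ or between $0$ and $2$, depending on the first step. Hence $\underline V_\infty(C)=-1.9$ and $\bar V_\infty(C)=0.1$, so both inequalities in Theorem 7(iii) can be strict.

## VII. Conclusion

In this work, we proved convergence of the CVI for continuous problems with compact constraints that are strictly dissipative, with continuous storage, with respect to a reachable minimal periodic orbit. The proof consists of the two summations by parts in (5), the inequality (6) and two short compactness arguments. It also identifies the limit and covers other slowly varying discounts.

Non-minimal orbits are not covered. On such an orbit, different cycles may carry different averages of $\lambda$, and then no second storage function makes $r$ vanish on all of $\Pi$.

## Appendix

The following fact is equivalent to $\ell^\star$ being the average cost of $\Pi$, which [1] takes from the literature.

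**Lemma 14.** *Let Assumptions 1 and 4 hold. Then $\tilde\ell=0$ on $\Pi$.*

*Proof:* Let $q\ge0$ be the minimum of $\tilde J_p$ over the compact set of all feasible trajectories of length $p$, with arbitrary initial state. Cutting any feasible trajectory into pieces of length $p$ gives $\bar J_N\ge\lfloor N/p\rfloor q-2|\lambda|_{\max}$. By the definition of $\ell^\star$, this implies $\ell^\star\ge\ell^\star+q/p$, so $q=0$.

A minimizing trajectory thus consists of $p$ pairs with $\tilde\ell=0$, all of which lie in $\Pi$. Since the $z_i$ are distinct, the only pair of $\Pi$ that can follow the $i$-th one is the $[i+1]_p$-th one. Hence every pair of $\Pi$ occurs. ∎
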